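# A Short Proof That Revision and Update Are Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Revision and update are two standard accounts of how beliefs should respond to new information. Friedman and Halpern (1999) showed that each amounts to conditioning a prior plausibility measure on runs. We give a short, self-contained proof of their representation theorems. For revision, the logic is compact, as in the AGM theory, and the initial belief set is consistent. For update, the language has finitely many primitive propositions. The main simplification concerns update. We compare sets of runs by means of *finite* sets of witnesses, which turns any strict partial order into a qualitative plausibility measure and reduces the required properties of the prior to one equivalence. No earlier representation theorem is assumed.

## 1. Introduction

An agent who learns something that conflicts with her beliefs may conclude that she was mistaken, or that the world has changed. The first response is the subject of *belief revision*, axiomatized by Alchourrón, Gärdenfors, and Makinson (1985; AGM). The second is the subject of *belief update*, axiomatized by Katsuno and Mendelzon (1991; KM).

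Friedman and Halpern (1999; FH) showed that one mechanism accounts for both. The agent has a prior plausibility measure on the possible runs of a system and conditions it on what she observes. Ranked priors with static propositions give revision (their Theorems 5.2 and 5.3), and lexicographic priors give update (their Theorem 6.2). Their proof has ten lemmas. It also relies on KM's representation theorem and on several results from the theory of plausibility and defaults (Friedman & Halpern, 2001). We prove the same three theorems from the definitions, using only elementary propositional logic.

Two ideas shorten the proof for update. The first concerns the construction of the prior, where an order on runs must be lifted to sets of runs. For finite sets there is a familiar method: $B$ is at least as plausible as $A$ if each element of $A-B$ is beaten by an element of $B$. Halpern (1997) surveys such liftings, including those of Lewis (1973) and Dershowitz and Manna (1979). The method fails in the presence of infinite descending chains, and the lexicographic order on runs has such chains. FH use a completion under least upper bounds instead. We keep the familiar method and ask that *finitely many* elements of $B$ do the beating. The axioms of plausibility then follow by looking at the minimal elements of a finite set.

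The second idea concerns the agent's beliefs. The histories that fit a sequence of observations form a Cartesian product. In a product, a history is lexicographically minimal exactly when each of its steps is minimal. This gives the beliefs after any number of observations in one calculation. FH motivate their definitions by the picture of a trace of minimal changes, and this observation turns the picture into the proof. Berger, Lehmann, and Schlechta (1999) also study final states of preferred histories, and products of sets of worlds, but for ranked preferences and different postulates.

The remaining ingredients are classical, and we include their proofs. For revision we use the spheres of Lewis (1973) and Grove (1988), in place of FH's passage through default reasoning. For update we prove KM's theorem by the usual argument from choice theory (Plott, 1973; Moulin, 1985).

Sections 2–4 set out the framework, the postulates, and the systems under study. Section 5 states the result for revision and Section 6 the result for update. Section 7 compares the proof with the original. Appendix A contains the complete proofs.

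## 2. The Framework

The definitions in this section are those of FH, who build on Halpern and Fagin (1989).

### 2.1 Runs

A *run* $r$ specifies an environment state $r_e(m)$ and a local state $r_a(m)$ of the agent at each time $m=0,1,\dots$. A *point* is a pair $(r,m)$. An *interpreted system* consists of a set $\mathcal R$ of runs and a truth assignment at each point.

### 2.2 Plausibility Measures

A *plausibility measure* $\mathrm{Pl}$ on a set maps its subsets onto a partially ordered set so that A1 below holds. We write $\bot=\mathrm{Pl}(\emptyset)$. The measure is *qualitative* if A2 and A3 hold as well.

- **A1.** If $A\subseteq B$, then $\mathrm{Pl}(A)\le \mathrm{Pl}(B)$.
- **A2.** For pairwise disjoint $A,B,C$: if $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$ and $\mathrm{Pl}(A\cup C)>\mathrm{Pl}(B)$, then $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.
- **A3.** If $\mathrm{Pl}(A)=\mathrm{Pl}(B)=\bot$, then $\mathrm{Pl}(A\cup B)=\bot$.

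Any preorder on subsets that extends inclusion defines a plausibility measure, whose values are the equivalence classes of the preorder.

A measure is *ranked* if its values are totally ordered and $\mathrm{Pl}(A\cup B)=\max(\mathrm{Pl}(A),\mathrm{Pl}(B))$. Ranked measures are qualitative. A3 is clear. In A2 we may assume $\mathrm{Pl}(B)\ge\mathrm{Pl}(C)$, and then the second hypothesis gives the conclusion.

### 2.3 Conditioning

In a *plausibility system*, each local state carries a qualitative measure on the set of points with that local state. The agent *believes* $\varphi$ there if the whole set has plausibility $\bot$, or if its $\varphi$-points are strictly more plausible than its $\neg\varphi$-points. Conditioning is expressed by the following requirement.

- **PRIOR.** There is a plausibility measure $\mathrm{Pl}$ on $\mathcal R$, the *prior*, such that each local measure compares two sets of points as $\mathrm{Pl}$ compares the sets of runs through them.

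## 3. Review of Revision and Update

Let $\mathcal L$ be a propositional language over a set $\Phi$ of primitive propositions. As in AGM, its consequence relation $\vdash$ extends propositional logic, satisfies the deduction theorem, and is compact. Compactness is automatic for finite $\Phi$. FH leave it tacit, but it cannot be dropped (see the end of Appendix A.1). We write $Cl$ for closure under $\vdash$. A *belief set* is a closed set of formulas.

A *world* is a truth assignment consistent with $\vdash$, and $W$ is the set of worlds. We write $\|\varphi\|$ and $\|K\|$ for the worlds satisfying a formula or a set of formulas, and $\mathrm{Th}(A)$ for the formulas true throughout $A\subseteq W$. By Lindenbaum's lemma, every consistent set of formulas holds in some world. Hence $Cl(K)=\mathrm{Th}(\|K\|)$.

An *AGM revision operator* $\circ$ satisfies the following for all belief sets $K$ and formulas $\varphi,\psi$.

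- **R1.** $K\circ\varphi$ is a belief set.
- **R2.** $\varphi\in K\circ\varphi$.
- **R3.** $K\circ\varphi\subseteq Cl(K\cup\{\varphi\})$.
- **R4.** If $\neg\varphi\notin K$, the reverse of the inclusion in R3 holds.
- **R5.** $K\circ\varphi=\mathcal L$ iff $\varphi$ is inconsistent.
- **R6.** If $\varphi$ and $\psi$ are equivalent, then $K\circ\varphi=K\circ\psi$.
- **R7.** $K\circ(\varphi\wedge\psi)\subseteq Cl((K\circ\varphi)\cup\{\psi\})$.
- **R8.** If $\neg\psi\notin K\circ\varphi$, the reverse of the inclusion in R7 holds.

For update, $\Phi$ is finite, and an operator $\diamond$ maps a pair of formulas to a formula. Postulate **U4** says that $\diamond$ respects logical equivalence in both arguments. Every subset of $W$ is defined by a formula, so under U4 we can regard $\diamond$ as an operation on subsets of $W$. The other KM postulates then take this form.

- **U1.** $A\diamond B\subseteq B$.
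- **U2.** If $A\subseteq B$, then $A\diamond B=A$.
- **U3.** $A\diamond B=\emptyset$ iff $A=\emptyset$ or $B=\emptyset$.
- **U5.** $(A\diamond B)\cap C\subseteq A\diamond(B\cap C)$.
- **U6.** If $A\diamond B\subseteq C$ and $A\diamond C\subseteq B$, then $A\diamond B=A\diamond C$.
- **U7.** If $|A|\le1$, then $(A\diamond B)\cap(A\diamond C)\subseteq A\diamond(B\cup C)$.
- **U8.** $(A\cup A')\diamond B=(A\diamond B)\cup(A'\diamond B)$.

## 4. Belief Change Systems

A *belief change system* (BCS) is a plausibility system $\mathcal I$ with five properties.

- **BCS1.** The truth assignment to $\Phi$ at a point is a world, determined by the environment state.
- **BCS2.** The local state $r_a(m)$ is $\langle o_1,\dots,o_m\rangle$, where $o_i\in\mathcal L$ is the observation made at time $i$ in $r$.
- **BCS3.** For each $\varphi\in\mathcal L$, an additional proposition $\mathit{learn}(\varphi)$ holds exactly when the current observation is $\varphi$.
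- **BCS4.** Each observation is true when it is made.
- **BCS5.** PRIOR holds.

An *epistemic state* is any finite sequence $\sigma=\langle o_1,\dots,o_m\rangle$ of formulas, and $\sigma\cdot\psi$ is the result of appending $\psi$. Let $E$ be the set of runs with $r_a(m)=\sigma$, and let $E_\varphi$ consist of the runs in $E$ where $\varphi$ holds at time $m$. By PRIOR, the set of formulas of $\mathcal L$ believed in state $\sigma$ is given by

$$\varphi\in\mathrm{Bel}(\mathcal I,\sigma)\iff \mathrm{Pl}(E)=\bot\ \text{ or }\ \mathrm{Pl}(E_\varphi)>\mathrm{Pl}(E_{\neg\varphi}). \tag{1}$$

If $\sigma$ never occurs, (1) gives $\mathrm{Bel}(\mathcal I,\sigma)=\mathcal L$, which is also FH's convention.

To construct a BCS, it suffices to give a qualitative prior on a set of runs that satisfy BCS2 and BCS4 and whose environment states are worlds. The truth assignments are then read off from BCS1 and BCS3. The measure at $\sigma$ is the restriction of the prior to subsets of $E$, transferred to points by $r\mapsto(r,m)$. It inherits A1–A3.

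## 5. Capturing Revision

Let $\mathcal R[\varphi]$ be the set of runs in which $\varphi$ holds at time 0. Let $\mathcal R[\varphi;\sigma]$ consist of those among them whose observations begin with $\sigma$. Write $\bigwedge\sigma$ for the conjunction of $\sigma$, with $\bigwedge\langle\rangle=\mathit{true}$. The class $\mathcal C^R$ consists of the BCSs with the following properties.

- **REV1.** The propositions in $\Phi$ keep their truth values along each run.
- **REV2.** The prior is ranked.
- **REV3.** $\mathrm{Pl}(\mathcal R[\varphi])>\bot$ for every consistent $\varphi$.
- **REV4.** $\mathrm{Pl}(\mathcal R[\varphi;\sigma])\le\mathrm{Pl}(\mathcal R[\psi;\sigma])$ iff $\mathrm{Pl}(\mathcal R[\varphi\wedge\bigwedge\sigma])\le\mathrm{Pl}(\mathcal R[\psi\wedge\bigwedge\sigma])$.

**Theorem 5.1** (FH, Theorems 5.2 and 5.3). *Let $\vdash$ be a compact consequence relation as in Section 3, with $\Phi$ finite or infinite.*

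*(a) For each AGM revision operator $\circ$ and consistent belief set $K$, some $\mathcal I\in\mathcal C^R$ has $\mathrm{Bel}(\mathcal I,\langle\rangle)=K$ and $\mathrm{Bel}(\mathcal I,\langle\varphi\rangle)=K\circ\varphi$ for all $\varphi$.*

*(b) For each $\mathcal I\in\mathcal C^R$, some AGM revision operator $\circ$ has $\mathrm{Bel}(\mathcal I,\langle\rangle)\circ\varphi=\mathrm{Bel}(\mathcal I,\langle\varphi\rangle)$ for all $\varphi$.*

**Proof.** For (a), the plausibility of an event is the family of spheres that it meets. Part (b) is a calculation with maxima. The details are in Appendix A.1. ∎

## 6. Capturing Update

Now let $\Phi$, and hence $W$, be finite. A *distance function* $d$ maps $W\times W$ into a partially ordered set with least element $0$, with $d(w,v)=0$ iff $w=v$. Put

$$\mathrm{min}_w(B)=\{v\in B:\text{no }u\in B\text{ has }d(w,u)<d(w,v)\},\qquad A\diamond_d B=\bigcup_{w\in A}\mathrm{min}_w(B).$$

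For sequences $x,y$ of worlds of the same finite or infinite length, write $y\prec x$ if, for some $j\ge0$,

$$x_0=y_0,\ \dots,\ x_j=y_j\quad\text{and}\quad d(x_j,y_{j+1})<d(x_j,x_{j+1}).$$

Thus $y$ makes the smaller change where the two sequences first part. This is a strict partial order: if $z\prec y\prec x$, the earlier of the two indices shows that $z\prec x$.

A *history* is an element of $W^{n+1}$ for some $n\ge0$. A *box* is a product $\|\varphi_0\|\times\dots\times\|\varphi_n\|$. For $X\subseteq W^{n+1}$, let $[X]$ be the set of runs whose worlds at times $0,\dots,n$ form a history in $X$. Let $[X;\sigma]$ consist of those among them whose observations begin with $\sigma$. We write $[x]$ for $[\{x\}]$. The histories that fit $\sigma=\langle o_1,\dots,o_m\rangle$ form the box

$$O_\sigma=W\times\|o_1\|\times\dots\times\|o_m\|.$$

In this notation, FH's class $\mathcal C^U$ consists of the BCSs with the following properties.

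- **UPD1.** $\Phi$ is finite, and distinct environment states determine distinct worlds. We identify each state with its world.
- **UPD2.** There is a distance function $d$ such that, for all $n$:
  - (i) for $x,y\in W^{n+1}$, $\mathrm{Pl}[x]<\mathrm{Pl}[y]$ iff $y\prec x$;
  - (ii) for boxes $X,Y\subseteq W^{n+1}$, $\mathrm{Pl}[X]\le\mathrm{Pl}[Y]$ iff for each $x\in X-Y$ some $y\in Y$ has $\mathrm{Pl}[x]<\mathrm{Pl}[y]$.
- **UPD3.** $\mathrm{Pl}[X]>\bot$ for every nonempty box $X$. In particular, every history occurs.
- **UPD4.** For $\sigma$ of length $m$ and boxes $X,Y\subseteq W^{m+2}$,
$$\mathrm{Pl}[X;\sigma]\le\mathrm{Pl}[Y;\sigma]\iff\mathrm{Pl}[X\cap(O_\sigma\times W)]\le\mathrm{Pl}[Y\cap(O_\sigma\times W)].$$

FH call (i) *consistency with* $d$ and (ii) being *prefix-defined*. Their Section 6 has two misprints: the inequality between distances is reversed, and the length of $\sigma$ in UPD4 appears as both $k$ and $m$. We use the forms that they verify in their Lemma A.10.

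**Theorem 6.1** (FH, Theorem 6.2). *Let $\Phi$ be finite. An operator $\diamond$ satisfies U1–U8 if and only if some $\mathcal I\in\mathcal C^U$ has*

$$\mathrm{Bel}(\mathcal I,\sigma)\diamond\psi=\mathrm{Bel}(\mathcal I,\sigma\cdot\psi) \tag{2}$$

*for every epistemic state $\sigma$ and formula $\psi$.*

The left side of (2) means $Cl(\mu\diamond\psi)$, for any $\mu$ with $Cl(\mu)=\mathrm{Bel}(\mathcal I,\sigma)$.

**Proof.** A system with distance function $d$ satisfies (2) exactly when $\diamond$ agrees with $\diamond_d$. The finite-witness construction supplies a system for every $d$. Finally, U1–U8 characterize the operators $\diamond_d$. The details are in Appendix A.2. ∎

Applying (2) repeatedly gives the version for sequences of updates (FH, Corollary 6.3).

## 7. Conclusion

The table shows where the two proofs differ.

| Step | FH | This paper |
|---|---|---|
| Prior for revision | Verify the rules of system P and rational monotonicity, then import a plausibility structure and its conversion to a ranking | Take the spheres that an event meets |
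| Beliefs under update | Compare one history with the union of its competitors, then prove two inclusions for the next observation | Find the minimal elements of a box |
| Prior for update | Complete the order under least upper bounds, and import the fact that the result is qualitative | Require a finite witness |
| UPD2 and UPD4 | Separate arguments, using eventually constant runs for UPD2 | The single equivalence (5) |
| KM's theorem | Cited | Proved |

Both of our priors are defined on all sets of runs, and the converse directions apply to every system in FH's classes. We have not treated their further results on iterated revision. The finite-witness construction makes no assumption about the underlying strict partial order, so it also supplies qualitative priors for preferences on runs other than the lexicographic one.

## Appendix A. Proofs

### A.1 Proofs for Section 5

For a system in $\mathcal C^R$, put $p(\varphi)=\mathrm{Pl}(\mathcal R[\varphi])$. Then $p$ is monotone under $\vdash$. By REV2, $p(\varphi\vee\psi)=\max(p(\varphi),p(\psi))$. By REV3, $p(\varphi)=\bot$ exactly when $\varphi$ is inconsistent.

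**Lemma A.1.** *Let $\mathcal I\in\mathcal C^R$ and $\varphi=\bigwedge\sigma$. Then $\psi\in\mathrm{Bel}(\mathcal I,\sigma)$ iff $\varphi$ is inconsistent or $p(\varphi\wedge\neg\psi)<p(\varphi)$.*

**Proof.** By REV1, the sets $E,E_\psi,E_{\neg\psi},\emptyset$ are $\mathcal R[\chi;\sigma]$ for $\chi=\mathit{true},\psi,\neg\psi,\mathit{false}$. So REV4 turns the condition in (1) into "$p(\varphi)=\bot$ or $p(\varphi\wedge\psi)>p(\varphi\wedge\neg\psi)$". The maximum of the last two values is $p(\varphi)$. ∎

The next lemma is the sphere construction of Lewis and Grove. Fix an AGM operator $\circ$ and a belief set $K$. For consistent $\varphi$, put

$$C(\varphi)=\|K\circ\varphi\|,\qquad S_\varphi=\bigcup\{C(\chi):\varphi\vdash\chi\}.$$

The sets $S_\varphi$ are the *spheres*.

**Lemma A.2.** *The spheres form a chain under inclusion. For consistent $\varphi$, the least sphere meeting $\|\varphi\|$ is $S_\varphi$, and $S_\varphi\cap\|\varphi\|=C(\varphi)$.*

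**Proof.** By R1, R2, and R5, $\emptyset\ne C(\varphi)\subseteq\|\varphi\|$. By R6–R8,

$$\text{if }\varphi\vdash\chi\text{ and }C(\chi)\text{ meets }\|\varphi\|,\text{ then }C(\varphi)=C(\chi)\cap\|\varphi\|. \tag{3}$$

This gives $S_\varphi\cap\|\varphi\|=C(\varphi)$.

Suppose $S_\psi$ meets $\|\varphi\|$. Choose $\psi'$ such that $\psi\vdash\psi'$ and $C(\psi')$ meets $\|\varphi\|$, and let $\varphi\vdash\varphi'$. Then $C(\varphi'\vee\psi')$ meets $\|\varphi'\|$. Otherwise it would lie in $\|\psi'\|$, and by (3) it would equal $C(\psi')$, which does meet $\|\varphi'\|$. So (3) gives $C(\varphi')\subseteq C(\varphi'\vee\psi')\subseteq S_\psi$. Since $\varphi'$ was arbitrary, $S_\varphi\subseteq S_\psi$.

Finally, for any consistent $\varphi,\psi$, the set $C(\varphi\vee\psi)$ lies in both $S_\varphi$ and $S_\psi$, and it meets $\|\varphi\|$ or $\|\psi\|$. By the previous paragraph, one of these spheres contains the other. ∎

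**Proof of Theorem 5.1.** (a) Take all runs whose environment state is a constant world and whose observations are true in that world. For a set $A$ of runs, let $\mathrm{Pl}(A)$ be the family of spheres that contain the world of some run in $A$. Order these families by inclusion.

REV1 is clear. The families are upward-closed subsets of a chain, so they are totally ordered. Since $\mathrm{Pl}(A\cup B)=\mathrm{Pl}(A)\cup\mathrm{Pl}(B)$, REV2 follows. REV3 holds because $S_\varphi\in\mathrm{Pl}(\mathcal R[\varphi])$. REV4 holds because the same worlds occur in $\mathcal R[\varphi;\sigma]$ and in $\mathcal R[\varphi\wedge\bigwedge\sigma]$. We thus have a system $\mathcal I\in\mathcal C^R$.

Let $\varphi$ be consistent. By Lemma A.1, $\psi\in\mathrm{Bel}(\mathcal I,\langle\varphi\rangle)$ iff some sphere meets $\|\varphi\|$ and misses $\|\varphi\wedge\neg\psi\|$. By Lemma A.2, this holds iff $C(\varphi)\subseteq\|\psi\|$, that is, iff $\psi\in K\circ\varphi$. For inconsistent $\varphi$, both belief sets are $\mathcal L$. Lastly, Lemma A.1, R3, R4, and the consistency of $K$ give $\mathrm{Bel}(\mathcal I,\langle\rangle)=K\circ\mathit{true}=K$.

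(b) Put $K=\mathrm{Bel}(\mathcal I,\langle\rangle)$ and $K\circ\varphi=\mathrm{Bel}(\mathcal I,\langle\varphi\rangle)$. By Lemma A.1, $K\circ\varphi$ is $\mathcal L$ for inconsistent $\varphi$, and is $\{\psi:p(\varphi\wedge\neg\psi)<p(\varphi)\}$ otherwise. The properties of $p$ show that the latter set contains $\varphi$, omits $\mathit{false}$, and is closed under conjunction and weakening. By compactness it is a belief set. This gives R1, R2, R5, and R6.

R7 and R8 are trivial if $\neg\psi\in K\circ\varphi$. Otherwise $p(\varphi\wedge\psi)=p(\varphi)>\bot$, so

$$\chi\in K\circ(\varphi\wedge\psi)\iff p(\varphi\wedge\psi\wedge\neg\chi)<p(\varphi)\iff(\psi\Rightarrow\chi)\in K\circ\varphi.$$

The deduction theorem now gives R7 and R8. Since $K=K\circ\mathit{true}$, R3 and R4 are special cases.

For belief sets $K'\ne K$, let $K'\circ\varphi$ be $Cl(K'\cup\{\varphi\})$ if that set is consistent, and $Cl(\varphi)$ otherwise. R1–R6 are immediate. If $\neg\psi\notin K'\circ\varphi$, the same clause of the definition applies to $\varphi$ and to $\varphi\wedge\psi$, which gives R7 and R8. ∎

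*Remark.* Part (b) fails without compactness. Let $w_n$ make $q_n$ the only true proposition among $q_1,q_2,\dots$, and let $\vdash$ be entailment over these worlds. Use the runs of (a). Give a set of runs the supremum of the indices of its worlds, with $\sup\emptyset=0$. REV1–REV4 hold. After observing $\mathit{true}$, the agent believes every $\neg q_n$ but not $\mathit{false}$, so R1 fails.

### A.2 Proofs for Section 6

Given a strict partial order $\prec$ on any set, write $A\sqsubseteq B$ if

> there is a **finite** $F\subseteq B$ such that for each $a\in A-B$ some $f\in F$ has $f\prec a$.

We call $F$ a *witness*, and say that $f$ *precedes* $a$ if $f\prec a$.

**Lemma A.3.** *The relation $\sqsubseteq$ defines a qualitative plausibility measure in which only $\emptyset$ has plausibility $\bot$.*

**Proof.** If $A\subseteq B$, the empty witness shows that $A\sqsubseteq B$. For transitivity, let $F$ witness $A\sqsubseteq B$ and let $G$ witness $B\sqsubseteq C$. An element of $A-C$ either lies in $B-C$ or is preceded by an element of $F$, which in turn lies in $C$ or in $B-C$. So $(F\cap C)\cup G$ witnesses $A\sqsubseteq C$. Also, $A\sqsubseteq\emptyset$ forces $A=\emptyset$, which gives A3.

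Now assume the hypotheses of A2. Take witnesses for $C\sqsubseteq A\cup B$ and $B\sqsubseteq A\cup C$, and let $M$ be the set of minimal elements of their union. The union is finite, so every element of $B\cup C$ is preceded by an element of $M$. By minimality, no element of $M$ lies in $B\cup C$ or is preceded by an element of $B\cup C$. Thus $M\subseteq A$, and $M$ witnesses $B\cup C\sqsubseteq A$. If also $A\sqsubseteq B\cup C$, then $M$ is empty. This makes $B\cup C$, and then $A$, empty, contrary to the strict inequalities assumed. ∎

For sets of histories of a fixed length, finiteness is automatic. We can therefore restate UPD2, for a given $d$, as

$$\mathrm{Pl}[X]\le\mathrm{Pl}[Y]\iff X\sqsubseteq Y\qquad\text{for all }n\text{ and all boxes }X,Y\subseteq W^{n+1}. \tag{4}$$

Indeed, substituting (i) into (ii) gives (4). Conversely, (4) for singletons gives (i), and (ii) then follows.

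We next compute the beliefs in an arbitrary system of $\mathcal C^U$.

**Lemma A.4.** *Let $\mathcal I\in\mathcal C^U$ have distance function $d$, and let $\sigma=\langle o_1,\dots,o_m\rangle$. Then $\mathrm{Bel}(\mathcal I,\sigma)=\mathrm{Th}(B_\sigma)$, where, associating to the left,*

$$B_\sigma=W\diamond_d\|o_1\|\diamond_d\cdots\diamond_d\|o_m\|.$$

**Proof.** If $O_\sigma$ is empty, then $\sigma$ never occurs and $B_\sigma=\emptyset$, so both sides are $\mathcal L$. Otherwise, let $M\neq\emptyset$ be the set of $\prec$-minimal elements of $O_\sigma$.

A history $x\in O_\sigma$ is in $M$ iff $x_i\in\mathrm{min}_{x_{i-1}}(\|o_i\|)$ for $i=1,\dots,m$. If this condition fails at $i$, replacing $x_i$ by a closer world of $\|o_i\|$ gives a predecessor of $x$ in the box. Conversely, if $x$ has a predecessor in the box, the condition fails where the two first differ. So the last worlds of the histories in $M$ are exactly the elements of $B_\sigma$.

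Given $\varphi$, split $O_\sigma$ into the boxes $P$ and $N$ of histories whose last worlds satisfy $\varphi$ and $\neg\varphi$, respectively. Apply UPD4 to the boxes $W^m\times\|\chi\|\times W$ for $\chi=\mathit{true},\varphi,\neg\varphi,\mathit{false}$. It shows that $E,E_\varphi,E_{\neg\varphi},\emptyset$ compare as $[O_\sigma],[P],[N],\emptyset$ do. By (1), UPD3, and (4), $\varphi$ is therefore believed iff $N\sqsubseteq P$ and $P\not\sqsubseteq N$.

Since $O_\sigma$ is finite, $N\sqsubseteq P$ iff $M\subseteq P$, and $P\sqsubseteq N$ iff $M\subseteq N$. These cannot both hold. So $\varphi$ is believed iff $M\subseteq P$, that is, iff $B_\sigma\subseteq\|\varphi\|$. ∎

**Lemma A.5.** *Every distance function $d$ is the distance function of a system in $\mathcal C^U$.*

**Proof.** Take all runs whose environment states are worlds and whose observations are true when made. Put $r\prec r'$ if $r_e\prec r'_e$, and use the prior given by Lemma A.3. This is a BCS satisfying UPD1 and UPD3. We claim that, for $\sigma$ of length $m\le n$ and $X,Y\subseteq O_\sigma\times W^{n-m}$,

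$$[X;\sigma]\sqsubseteq[Y;\sigma]\iff X\sqsubseteq Y. \tag{5}$$

For each $x\in O_\sigma\times W^{n-m}$, choose a run $r_x\in[x;\sigma]$. One exists, since we can extend $x$ arbitrarily and extend $\sigma$ by observations of $\mathit{true}$. Two runs that begin with *different* histories in $W^{n+1}$ are ordered as those histories are. So if $X\sqsubseteq Y$, the finite set $\{r_y:y\in Y\}$ witnesses the left side of (5). Conversely, suppose the left side holds and $x\in X-Y$. Then $r_x$ is preceded by a run that begins with some $y\in Y$. Since $y\ne x$, we have $y\prec x$. This proves (5).

With $\sigma=\langle\rangle$, (5) gives (4), and hence UPD2. For UPD4, put $X'=X\cap(O_\sigma\times W)$ and $Y'=Y\cap(O_\sigma\times W)$. By BCS4, $[X;\sigma]=[X';\sigma]$ and $[Y;\sigma]=[Y';\sigma]$. By (5), applied to $\sigma$ and to $\langle\rangle$, both sides of UPD4 say that $X'\sqsubseteq Y'$. ∎

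The last lemma is KM's theorem. Say that $\diamond$ *agrees with* $\diamond_d$ if $\|\mu\diamond\psi\|=\|\mu\|\diamond_d\|\psi\|$ for all $\mu,\psi$.

**Lemma A.6.** *For finite $\Phi$, an operator satisfies U1–U8 iff it agrees with $\diamond_d$ for some distance function $d$.*

**Proof.** Suppose $\diamond$ agrees with $\diamond_d$. U1, U4, and U8 hold by definition, and U3 holds because $W$ is finite. U2 holds because $\mathrm{min}_w(B)=\{w\}$ when $w\in B$. A minimal element of a set is minimal in each subset containing it, which gives U5. An element minimal in two sets is minimal in their union, which gives U7. Under the hypotheses of U6, let $w\in A$ and $v\in\mathrm{min}_w(B)\subseteq C$. If $v\notin\mathrm{min}_w(C)$, some $u\in\mathrm{min}_w(C)\subseteq B$ is closer to $w$ than $v$ is, a contradiction. By symmetry, $\mathrm{min}_w(B)=\mathrm{min}_w(C)$, and U6 follows.

Conversely, assume U1–U8. Fix $w$, put $c(B)=\{w\}\diamond B\subseteq B$, and write $u<_wv$ if $v\notin c(\{u,v\})$. For $v\in B$,

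$$v\in c(B)\iff v\in c(\{u,v\})\text{ for all }u\in B,$$

by U5 in one direction and repeated use of U7 in the other. So $c(B)$ is the set of $<_w$-minimal elements of $B$.

By U3, $<_w$ is irreflexive. If $t<_wu<_wv$, the nonempty set $c(\{t,u,v\})$ omits $u$ and $v$, so it equals $\{t\}$, and $t\ne v$. U6 gives $c(\{t,v\})=\{t\}$, whence $t<_wv$. Thus $<_w$ is a strict partial order. By U2, its least element is $w$.

Order the pairs of worlds by $(w,u)<(w,v)$ iff $u<_wv$, and merge all the pairs $(w,w)$ into one least element $0$. Then $d(w,v)=(w,v)$ is a distance function with $\{w\}\diamond B=\mathrm{min}_w(B)$. By U8, and by U3 for $A=\emptyset$, we get $A\diamond B=A\diamond_dB$ for all $A,B$. ∎

**Proof of Theorem 6.1.** Let $\mathcal I\in\mathcal C^U$ have distance function $d$. By Lemma A.4, condition (2) says that $\|\mu\diamond\psi\|=\|\mu\|\diamond_d\|\psi\|$ whenever $\|\mu\|=B_\sigma$ for some $\sigma$. Every $\mu$ is of this kind, because $B_{\langle\mu\rangle}=W\diamond_d\|\mu\|=\|\mu\|$. So $\mathcal I$ satisfies (2) for all $\sigma$ and $\psi$ iff $\diamond$ agrees with $\diamond_d$.

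By Lemma A.5, every $d$ arises from a system. Hence some system in $\mathcal C^U$ satisfies (2) iff $\diamond$ agrees with some $\diamond_d$. By Lemma A.6, this holds iff $\diamond$ satisfies U1–U8. ∎
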